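# Random Walks as Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a random walk on $N$ states whose steps are independent, identically distributed permutations, each of order dividing $c$. We ask for how long the position of the walk can reveal whether $t$ or $t+c$ steps were made. We show that for the best such walk the answer is $(1+o(1))\ln N/\ln^{(c)}N$, where $\ln^{(c)}$ is the $c$ times iterated logarithm. After this threshold the worst-case variation distance between the two times is governed by a tower of $c-1$ exponentials in $(\ln N)/t$, and from time $\ln N$ on it is $\Theta(\sqrt{\ln N}/t)$. For Abelian groups the tower collapses to a single exponential.

The upper bounds assume neither symmetry nor commutativity. In particular they hold for every finite group of exponent $c$, which confirms a conjecture of Fischer, Kindler, Ron, Safra and Samorodnitsky.

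## 1 Introduction

A random walk may need an arbitrarily long time to forget where it started, if its step distribution is chosen badly. In their work on testing juntas, Fischer, Kindler, Ron, Safra and Samorodnitsky [FKR+04] found that forgetting *when* it started is different. Let $P_t$ be the distribution at time $t$ of a walk on $Z_2^q$. They proved that, whatever the step distribution, $P_t$ and $P_{t+2}$ are $\delta$-close once $t\ge C\delta^{-1}\log(1/\delta)\,q^2\log^2(q+1)$. They asked for the right bound, and conjectured that some bound of this kind holds for every finite group, with $2$ replaced by the exponent of the group.

The case of $Z_2^q$ was later studied in the language of testing parities [BBM12, BK12]. Buhrman, García-Soriano, Matsliah and de Wolf [BGMW13] showed that $\Theta(k\log k)$ non-adaptive queries are needed to tell parities of size $k$ from parities of size $k-2$. For walks, this means that the distance can stay close to $1$ up to a time of order $q/\log q$, and no longer. Sağlam [Sağ18] proved a near log-convexity inequality for all symmetric Markov chains, and used it to extend the lower bound to adaptive tests. These arguments rely on the fact that a step can be undone by a single further step.

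Here we regard the walk as a clock, and ask how good a clock can be built from $N$ states and steps of a given order. The order turns out to determine the number of logarithms in the answer.

### 1.1 Walks with steps of bounded order

**Definition 1 ($c$-walks).** *Let $c\ge2$, let $\Omega$ be a finite set, and let $P$ be a distribution on permutations of $\Omega$ such that $g^c$ is the identity for every $g$ in its support. A* $c$-walk *starts at a state $X_0$ of arbitrary distribution and moves by $X_{t+1}=\xi_tX_t$, where the $\xi_t$ are drawn from $P$ independently.*

*We write $P_t$ for the distribution of $X_t$, and $d_c(N,t)$ for the supremum of the variation distance $|P_t-P_{t+c}|$ over all $c$-walks with at most $N$ states.*

If the exponent of a finite group $G$ divides $c$, then every random walk on $G$, or on a finite set on which $G$ acts, is a $c$-walk. For $c\geq3$ such a walk is usually not reversible.

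Throughout, $N\ge2$ and $t\ge1$, and

$$h\stackrel{\rm def}{=}\frac{\ln N}{t}$$

is the memory available per step. We write $\ln^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates. The constants $K,K_1,t_0$, and those implicit in asymptotic notation, depend only on $c$.

### 1.2 Preview of results

**Theorem 1 (the main result).** *Fix $c\ge2$ and $0<\eta<1$, and let $t^*=\ln N/\ln^{(c)}N$. As $N\to\infty$,*

$$d_c(N,t)\to1\ \text{ for }t\le(1-\eta)t^*,\qquad d_c(N,t)\to0\ \text{ for }t\ge(1+\eta)t^*.$$

Thus steps of order $2$ can keep time until $\ln N/\ln\ln N$, steps of order $3$ until $\ln N/\ln\ln\ln N$, and so on. For $c=2$ the order of magnitude is the one found in the works above. To our knowledge the case $c\ge3$ has not been treated before.

#### 1.2.1 The distance at a given time

The threshold comes from the following estimates, which match up to an additive constant at the top of the tower.

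**Theorem 2.** *(a) For all $c$, $N$ and $t$,*

$$d_c(N,t)^2\le\frac{\exp^{(c-1)}(h+7)}{t}.$$

*(b) There is a constant $K$ such that whenever $h\ge K$,*

$$d_c(N,t)^2\ge\min\left\{\frac14,\ \frac{\exp^{(c-1)}(h-K)}{t}\right\}.$$

#### 1.2.2 Late times

Theorem 2(a) never gives a distance below $t^{-1/2}$. When $h$ is small the true decay is faster.

**Theorem 3.** *If $N\ge c$ and $t\ge\ln N$, then $d_c(N,t)=\Theta(\sqrt{\ln N}/t)$. The lower bound is attained by a walk on a group $Z_c^q$.*

In the remaining range $1\le h\le K$, Theorems 2(a) and 3 and monotonicity in $t$ give $d_c(N,t)=\Theta(t^{-1/2})$.

#### 1.2.3 Abelian groups

Let $d_c^{\rm ab}(N,t)$ be the same supremum, restricted to walks on Abelian groups of order at most $N$ and exponent dividing $c$.

**Theorem 4.** *There is a constant $K$ such that $d_c^{\rm ab}(N,t)^2\le e^{K(h+1)}/t$ for all $N$ and $t$, and $d_c^{\rm ab}(N,t)^2\ge\min\{1/4,\ e^{h/6}/t\}$ whenever $h\ge K$.*

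So Abelian walks lose track of time at $\Theta(\ln N/\ln\ln N)$ for every $c$. For $c\ge3$ the best clocks are therefore non-commutative.

For $c=2$, solving the bounds of Theorems 3 and 4 for $t$ gives the optimal form of the theorem of [FKR+04]. For $0<\delta<1/2$, the least time that guarantees $|P_t-P_{t+2}|\le\delta$ for all walks on $Z_2^q$ is

$$\Theta\left(\frac{q}{\log(2+\delta^2q)}+\frac{\sqrt q}{\delta}\right).$$

#### 1.2.4 General finite groups

Taking $\Omega=G$ confirms the conjecture of [FKR+04]. Its qualitative form needs only a standard entropy argument (Proposition 2.1). Theorem 1 shows that for a fixed exponent and a fixed distance, $o(\log|G|)$ steps suffice.

The lower bounds in Theorems 1 and 2 use a group that acts on $N$ points, and not a group of order $N$. For non-Abelian groups acting on themselves, we leave the threshold undetermined between the orders $\ln N/\ln\ln N$ and $\ln N/\ln^{(c)}N$.

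### 1.3 Organization of the paper

Section 2 collects the basic tools. Section 3 proves Theorem 2(a). Section 4 constructs the matching clock and completes Theorems 1 and 2. Sections 5 and 6 prove Theorems 3 and 4, and Section 7 lists open problems.

## 2 Preliminaries

**The transition operator.** For a measure $\mu$ on $\Omega$, define $g\mu$ by $(g\mu)(gx)=\mu(x)$, and let $M\mu=\mathbb E_{g\sim P}[g\mu]$. Then $P_{s+1}=MP_s$, and $M$ is a contraction in $\ell_1$. Hence $|P_t-P_{t+c}|=\frac12\|P_t-P_{t+c}\|_1$ is non-increasing in $t$, and

$$|P_t-P_{t+kc}|\le k\,|P_t-P_{t+c}|. \tag{1}$$

By continuity, in proving upper bounds we may assume that $P_0$, and hence every $P_s$, has full support.

**Reversing time.** Let $\mathcal F_s$ be the $\sigma$-field generated by $X_s,\xi_s,\xi_{s+1},\dots$. It grows as $s$ decreases, and

$$\Pr[\xi_s=g\mid\mathcal F_{s+1}]=\frac{P(g)\,P_s(g^{-1}X_{s+1})}{P_{s+1}(X_{s+1})}. \tag{2}$$

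In particular, if $P_0$ is uniform then $\xi_s$ is independent of $\mathcal F_{s+1}$.

**Entropy.** Entropy $H$ and relative entropy $D$ are taken with natural logarithms. We use the standard inequalities $2|\mu-\nu|^2\le D(\mu\|\nu)$ and $\sum(\sqrt\mu-\sqrt\nu)^2\le D(\mu\|\nu)$. Since permutations preserve entropy,

$$\mathbb E_g\,D(gP_s\,\|\,P_{s+1})=H(P_{s+1})-H(P_s). \tag{3}$$

The next bound is a direct application of the entropy method of [KV83, BDKY15]. It is the better one to use when $c$ is large.

**Proposition 2.1.** $d_c(N,t)^2\le c^2h/2$.

*Proof.* Since $g^cP_s=P_s$, the triangle inequality gives $|P_s-P_{s+c}|\le\sum_{j<c}|gP_{s+j}-P_{s+j+1}|$. Square this, average over $g$, and use (3) to obtain $|P_s-P_{s+c}|^2\le\frac c2\big(H(P_{s+c})-H(P_s)\big)$. Now sum over $0\le s<t$ and use monotonicity. ∎

## 3 The upper bound

**Definition 2 (loops, markings).** *An* edge *is a triple $(s,x,g)$ with $s\ge c$, $x\in\Omega$ and $g$ in the support of $P$. A* loop *is a set of edges of the form $\{(s+j,g^jx,g):0\le j<c\}$. A* marking *is a set of edges that meets every loop.*

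*Given a marking and a time $t>c$, let $n$ be the number of $s\in\{c,\dots,t-1\}$ for which the edge $(s,X_s,\xi_s)$ is marked.*

**Idea of the proof.** A loop returns to its initial state $c$ time units later. Any way of reading the time from the state must therefore slip somewhere on each loop, and the places where it slips form a marking. We first show that a walk which crosses many marked edges has lost track of time. We then show that a walk with little memory cannot avoid any marking.

### 3.1 From marked edges to distance

**Lemma 3.1.** *Every $c$-walk whose initial distribution has full support has a marking such that, for all $t>c$ and all integers $m\ge1$,*

$$|P_t-P_{t+c}|^2\le\frac{2c^2}{m}+\Pr[n<m].$$

*Proof.* For $s\ge c$ define functions on $\Omega$ by

$$a_s=\frac{P_s}{P_s+P_{s-c}},\qquad b_s=\frac{P_s}{P_s+P_{s+c}},\qquad z_s=a_s+b_s-1.$$

Then $|z_s|\le1$ and $a_{s+c}+b_s=1$. The function $z_s$ is positive exactly where $P_s^2>P_{s-c}P_{s+c}$. The idea of tracking such failures of log-convexity comes from [Sağ18].

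**The marking.** Put

$$\sigma(s,x,g)=|a_s(x)-a_{s+1}(gx)|+|b_s(x)-b_{s+1}(gx)|,$$

and mark the edge if $|z_s(x)|\le c\,\sigma(s,x,g)$. Consider a loop, and write $x_j=g^jx$. Since $x_c=x_0$,

$$z_{s+j}(x_j)=\big(a_{s+j}(x_j)-a_{s+c}(x_c)\big)+\big(b_{s+j}(x_j)-b_s(x_0)\big).$$

So $|z_{s+j}(x_j)|$ is at most the sum of $\sigma$ over the loop, for every $j$. The edge of the loop with the largest $\sigma$ is therefore marked.

**The distance.** Write $Z_s=z_s(X_s)$ and $\sigma_s=\sigma(s,X_s,\xi_s)$. For any two distributions, the Cauchy–Schwarz inequality gives

$$\sum\frac{\mu^2}{\mu+\nu}=\frac12+\frac14\sum\frac{(\mu-\nu)^2}{\mu+\nu}\ge\frac12+\frac12|\mu-\nu|^2.$$

Apply this with $\mu=P_t$ and $\nu=P_{t\pm c}$. By monotonicity we obtain

$$\mathbb E Z_t\ge|P_t-P_{t+c}|^2. \tag{4}$$

**The backward drift.** By (2), the conditional expectation of $1/a_s(X_s)=1+P_{s-c}(X_s)/P_s(X_s)$ given $\mathcal F_{s+1}$ is $1/a_{s+1}(X_{s+1})$. The same holds for $b$. We apply to both functions the identity

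$$a-a'=-a'^2\left(\frac1a-\frac1{a'}\right)+\frac{(a-a')^2}{a}.$$

As their values lie in $(0,1)$, this yields

$$\mathbb E[Z_s-Z_{s+1}\mid\mathcal F_{s+1}]\ge\tfrac12\,\mathbb E[\sigma_s^2\mid\mathcal F_{s+1}]. \tag{5}$$

Let $\tau_0=t$. For $1\le k\le m$, let $\tau_k$ be the $k$'th largest $s\in\{c,\dots,t-1\}$ at which the walk crosses a marked edge, with $\tau_k=c$ if $n<k$. These are bounded stopping times in reversed time.

Put $y_k=\mathbb EZ_{\tau_k}-\Pr[n<m]$. By (5), optional stopping and the definition of the marking,

$$y_k-y_{k-1}\ge\frac1{2c^2}\,\mathbb E\big[Z_{\tau_k}^2\mathbf 1_{\{n\ge k\}}\big].$$

By (4) it suffices to show that $y_0\le2c^2/m$, so assume that $y_0>0$. The $y_k$ are then positive and non-decreasing. Since $\mathbb E[Z_{\tau_k}\mathbf 1_{\{n\ge k\}}]\ge y_k$, we get

$$y_k-y_{k-1}\ge\frac{y_k^2}{2c^2}\ge\frac{y_ky_{k-1}}{2c^2}.$$

Thus $1/y_{k-1}-1/y_k\ge1/(2c^2)$, and summing over $k$ gives $1/y_0\ge m/(2c^2)$. ∎

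### 3.2 Markings cannot be avoided

Define weights by $w_{c-1}=h+1$, and $w_j=3e^{w_{j+1}}$ for $j=c-2,\dots,0$.

**Lemma 3.2.** *Suppose that $m=\lfloor t/(4w_0)\rfloor$ is at least $c$. Then every marking of a $c$-walk with at most $N$ states satisfies $\Pr[n<m]\le ce^{-m}$.*

*Proof.* The *depth* of an edge $(s,x,g)$ is the least $j\ge0$ such that $(s+j,g^jx,g)$ is marked. It is at most $c-1$. All sums over $s$ in this proof range over $c\le s<t$.

Let $n_j$ be the number of $s$ for which $(s,X_s,\xi_s)$ has depth $j$. Then $n_0=n$ and $\sum_jn_j=t-c$. Let

$$q_{s,j}(x)=P\{g:(s,x,g)\text{ has depth }j\},\qquad Q_j=\sum_sq_{s,j}(X_s).$$

We compare $Q_j$ to $n_j$ by running the walk forward, and to $n_{j+1}$ by running it backward.

**Forward.** An event $B$ of probability $q$ satisfies $\mathbb E[2^{-\mathbf 1_B}]\le e^{-q/2}$. Conditioning on the past one step at a time, we get $\mathbb E[2^{-n_j}e^{Q_j/2}]\le1$. So for each $j\le c-2$, except with probability $e^{-m}$,

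$$Q_j\le2n_j+2m. \tag{6}$$

**Backward.** Consider the edge $(s+1,X_{s+1},\xi_s)$, which repeats the step just made. Let $U_s=w_{j+1}$ if this edge has depth $j\le c-2$, and $U_s=0$ otherwise. If $(s,X_s,\xi_s)$ has depth $j+1$ then the repeated edge has depth $j$. Hence $\sum_sU_s\ge\sum_{j\ge1}w_jn_j$.

Keep the marking fixed, and suppose for a moment that $X_0$ is uniform. Then $\xi_s$ is independent of $\mathcal F_{s+1}$, so

$$\mathbb E[e^{U_s}\mid\mathcal F_{s+1}]\le\exp\Big(\sum_{j\le c-2}e^{w_{j+1}}q_{s+1,j}(X_{s+1})\Big).$$

Also $\sum_sq_{s+1,j}(X_{s+1})\le Q_j+1$. It follows that

$$\mathbb E\exp\Big(\sum_sU_s-\sum_{j\le c-2}e^{w_{j+1}}(Q_j+1)\Big)\le1.$$

The actual walk has density at most $N$ with respect to the uniformly started one, so for it this expectation is at most $N$. Hence, except with probability $e^{-m}$,

$$\sum_{j\ge1}w_jn_j\le\ln N+m+\sum_{j\le c-2}\frac{w_j}3(Q_j+1). \tag{7}$$

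**Combining the two.** Suppose that (6) and (7) hold and that $n_0<m$. Substitute $Q_j+1\le2n_j+3m$ in (7), add $w_0n_0$ to both sides, and rearrange. This gives

$$w_{c-1}n_{c-1}+\sum_{j\le c-2}\frac{w_j}3n_j\le\ln N+m+w_0n_0+m\sum_{j\le c-2}w_j<\ln N+3mw_0,$$

where we used $w_0\ge2$ and $w_j\ge3w_{j+1}$. The left-hand side is at least $w_{c-1}(t-c)=\ln N+t-cw_{c-1}$. So $t<(3m+c)w_0\le4mw_0\le t$, a contradiction. ∎

*Proof of Theorem 2(a).* If $m\ge c$, the two lemmas give

$$|P_t-P_{t+c}|^2\le\frac{3c^2}m\le\frac{24c^2w_0}t.$$

If $m<c$ then $t<4cw_0$, and the final bound is trivial.

It remains to check that $24c^2w_0\le\exp^{(c-1)}(h+7)$, which we do by induction on $c$. For $c=2$ it says that $288\le e^6$. For the induction step, if $y\ge24c^2v$ and $v\ge1$, then $e^y\ge e^{24c^2-1}e^v\ge24(c+1)^2\cdot3e^v$. ∎

## 4 The tree clock

The clock counts its steps by storing one item for each of them. Most items are stored cheaply, under a short name. An item whose short name is taken is stored under a much longer name, which is affordable because this happens rarely. Steps of order $c$ allow $c-1$ such attempts.

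The storage rule is that of a digital search tree [CE70]. The exponentially growing name spaces resemble those of the $r$-round protocol for sparse set disjointness in [ST13].

### 4.1 A counting lemma

**Lemma 4.1.** *Let $A\ge240$ be an integer and let $\beta$ be a multiple of $A$. Split a set of $t\beta$ labels into $tA$ classes of equal size, and draw labels uniformly and independently. Suppose that each class has an integer score, determined by the sequence of labels drawn from it so far. Suppose that the score lies between $0$ and the length of this sequence, and equals the length if the sequence has no repetition.*

*Let $W_s$ be the total score after $s$ draws, let $k=\lceil100\sqrt{t/\beta}\,\rceil$, and assume that $kc\le t$. Then $\Pr[W_s\ne s]\le2t/\beta$ for $s\le2t$, and the distributions of $W_t$ and $W_{t+kc}$ are at distance at least $3/4$.*

*Proof.* The first claim is a union bound over pairs of draws.

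For the second, fix $i\le s\le2t$, and let $\Gamma_i$ be the amount by which the deficit $s-W_s$ drops when the $i$'th draw is deleted from the sequence. Let $Y$ be the number of other draws in the same class. It is binomial with mean at most $2/A\le1$, so $\mathbb EY^4\le15\,\mathbb EY\le30/A$.

We have $|\Gamma_i|\le Y+1$, and $\Gamma_i=0$ unless two of these $Y+1$ draws coincide. Hence

$$\mathbb E\Gamma_i^2\le\frac A\beta\,\mathbb E\left[(Y+1)^2\binom{Y+1}2\right]\le\frac{4A}\beta\,\mathbb EY^4\le\frac{120}\beta.$$

The Efron–Stein inequality [BLM13, Theorem 3.1] states that $\mathbb V[F]\le\sum_i\mathbb E(F-F_i)^2$ whenever $F$ is a function of independent variables and $F_i$ does not depend on the $i$'th one. It gives $\mathbb V[W_s]\le240t/\beta$.

Since $\Gamma_s$ is an integer, we also have $\mathbb E[W_s-W_{s-1}]=1-\mathbb E\Gamma_s\ge1-\mathbb E\Gamma_s^2\ge1/2$. So the means of $W_t$ and $W_{t+kc}$ differ by at least $k$. By Chebyshev's inequality, each of these variables deviates from its mean by $k/2$ or more with probability at most $1/8$. ∎

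### 4.2 The construction

**The parameters.** Let $t\ge t_0$, where $t_0$ is sufficiently large, and let $R$ be the power of two in $[t^2,2t^2)$. Given a power of two $A$ with $256\le A\le R$, set

$$\beta_1=A,\qquad\beta_{j+1}=\min\{2^{\beta_j},R\},\qquad\beta=\beta_{c-1}.$$

Let $k$ be as in Lemma 4.1, and let $T=t+kc\le2t$.

**The walk.** Take a forest with $c-1$ levels, in which level $j$ has $t\beta_j$ nodes and all nodes of a level have equally many children. A state is a set of *occupied* nodes, and the walk starts at the empty set.

For a leaf $u$, read the occupancy of the path from its root to $u$ as a binary word of length $c-1$. The permutation $g_u$ changes only this word, according to the cycle

$$00\cdots0\ \to\ 10\cdots0\ \to\ 110\cdots0\ \to\ \cdots\ \to\ 11\cdots1\ \to\ 00\cdots0,$$

and it leaves all other words unchanged. The cycle has $c$ words, so $g_u^c$ is the identity. A step applies $g_u$ for a uniformly random leaf $u$.

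As long as no leaf of a given tree is drawn twice, the occupied part of that tree is closed under taking ancestors, and every step in it occupies one new node. No step ever adds more than one node. So Lemma 4.1 applies, with the trees as classes and the number of occupied nodes as the score.

**Discarding unlikely states.** Let $m_1=T$, and let $m_j=\lceil4t/\beta_{j-1}+t^{2/3}\rceil+1$ for $2\le j\le c-1$. Let $\Omega$ consist of the states that have at most $m_j$ occupied nodes on level $j$, for every $j$. We keep those cycles of $g_u$ that lie entirely in $\Omega$, and let $g_u$ fix all other points of $\Omega$. The resulting $c$-walk on $\Omega$ is the *tree clock*.

**Proposition 4.2.** *The tree clock has at most $(K_1A)^t$ states, and it satisfies*

$$|P_t-P_{t+c}|^2\ge\min\left\{\frac14,\ \frac{\beta}{400^2\,t}\right\}\qquad\text{and}\qquad|P_t-P_{t+c}|\ge1-\frac{4t}\beta-2ct^{-1/3}.$$

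*Proof.* A set of size $L\ge m$ has at most $(eL/m)^m$ subsets of size at most $m$. So level $1$ contributes to $\ln|\Omega|$ at most

$$T\ln(eA)=t\ln(eA)+O(\sqrt t\ln t).$$

Level $j\ge2$ contributes at most $m_j\ln(e\beta_j\beta_{j-1})$. This logarithm is at most $3\beta_{j-1}$ and is also $O(\ln t)$, so the contribution is $O(t)$. This proves the bound on the number of states.

Any state on the $g_u$-cycle of $x$ has at most one more occupied node per level than $x$. So the tree clock agrees with the unrestricted walk up to time $T$, provided that before time $T$ the latter has at most $m_j-1$ occupied nodes on each level $j$.

For $j=1$ this always holds. For $j\ge2$, a step can occupy a node on level $j$ only if its path meets an occupied node on level $j-1$. Given the past, this has probability at most $2/\beta_{j-1}$. The number of such steps is thus dominated by a binomial variable with mean $4t/\beta_{j-1}$ and variance at most $t$. By Chebyshev's inequality, the two walks agree up to time $T$ except with probability $ct^{-1/3}$.

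Lemma 4.1 now gives the second inequality. It also gives $|P_t-P_{t+kc}|\ge3/4-2ct^{-1/3}\ge1/2$, so $|P_t-P_{t+c}|\ge1/(2k)$ by (1). Either $k=1$ or $k\le200\sqrt{t/\beta}$, and the first inequality follows. ∎

*Proof of Theorem 2(b).* Let $t\ge t_0$, and let $A$ be the largest power of two not exceeding $\min\{R,e^h/K_1\}$. The tree clock then has at most $N$ states. We claim that for a large enough $K$ and $h\ge K$,

$$\beta\ge\min\big\{t^2,\ 400^2\exp^{(c-1)}(h-K)\big\}. \tag{8}$$

Indeed, if $\beta<R$ then $\beta_1\ge e^h/(2K_1)\ge400^2e^{h-K}$, and $\beta_{j+1}=2^{\beta_j}$ for all $j\le c-2$. Since $2^{Lv}\ge Le^v$ for $L\ge4$ and $v\ge1$, induction gives $\beta_j\ge400^2\exp^{(j)}(h-K)$. The theorem now follows from (8) and Proposition 4.2.

For $t<t_0$, use the clock built for $t_0$ with $A=R$. By monotonicity its distance at time $t$ is at least $1/2$. Its number of states depends only on $c$, so it is at most $e^K\le N$ if $K$ is large. ∎

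*Proof of Theorem 1.* By monotonicity it suffices to consider two values of $t$.

For $t=\lfloor(1-\eta)t^*\rfloor$ we have $h-\ln^{(c)}N\to\infty$. Hence $\exp^{(c-1)}(h-K)/\ln N\to\infty$, and (8) gives $\beta/t\to\infty$. By the second inequality of Proposition 4.2, the distance tends to $1$.

For $t=\lceil(1+\eta)t^*\rceil$ and large $N$ we have $h+7\le(1-\eta/3)\ln^{(c)}N$. Hence $\exp^{(c-1)}(h+7)\le(\ln N)^{1-\eta/3}=o(t)$. By Theorem 2(a), the distance tends to $0$. ∎

## 5 Improving the bound at late times

Let $S=M^c$, and let $\|\cdot\|$ be the operator norm on $\ell_1(\Omega)$. We first treat the continuous-time chain $e^{u(S-I)}$, and then use Theorem 2(a) to return to discrete time. For reversible chains in continuous time, a bound of the same order can be derived from the analyticity theorem of [LP95].

### 5.1 Continuous time

The first lemma is a version, away from stationarity, of the sector condition for chains built from short cycles [Mat06, Lemma 2.12].

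**Lemma 5.1.** *For every $c$-walk whose initial distribution has full support, and every $f:\Omega\to\mathbb R$,*

$$\big(\mathbb E[f(X_c)-f(X_0)]\big)^2\le4c^2\,\big(H(P_c)-H(P_0)\big)\,\mathbb E\big[(f(X_c)-f(X_0))^2\big].$$

*Proof.* Let $f_0=f_c=f$, and let $f_j(y)=\mathbb E[f(X_0)\mid X_j=y]$ for $0<j<c$. Put $\phi_j(y,g)=f_{j+1}(gy)-f_j(y)$ for $0\le j<c$.

The variables $\phi_j(X_j,\xi_j)$ sum to $f(X_c)-f(X_0)$. They are pairwise orthogonal, because for $j\le c-2$ the $j$'th has mean zero given $\mathcal F_{j+1}$, while the later ones are $\mathcal F_{j+1}$-measurable. So

$$\sum_j\mathbb E\big[\phi_j(X_j,\xi_j)^2\big]=\mathbb E\big[(f(X_c)-f(X_0))^2\big].$$

Given $x$ and $g$, write $p_j=P_j(g^jx)$ and $p_*=\min_{j<c}p_j$. Since $g^cx=x$, we have $\sum_j\phi_j(g^jx,g)=0$. Therefore

$$\mathbb E[f(X_c)-f(X_0)]=\mathbb E_g\sum_x\sum_{j<c}(p_j-p_*)\,\phi_j(g^jx,g).$$

By Cauchy–Schwarz, it remains to bound $\mathbb E_g\sum_x\sum_j(p_j-p_*)^2/p_j$ by $4c^2(H(P_c)-H(P_0))$. For each $j$,

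$$\frac{(p_j-p_*)^2}{p_j}\le4(\sqrt{p_j}-\sqrt{p_*})^2\le4c\sum_{i<c}(\sqrt{p_{i+1}}-\sqrt{p_i})^2.$$

Finally, (3) gives $\mathbb E_g\sum_x(\sqrt{p_{i+1}}-\sqrt{p_i})^2\le H(P_{i+1})-H(P_i)$. ∎

**Lemma 5.2.** *For every $u>0$ we have $\|(S-I)e^{u(S-I)}\|\le2c\sqrt{\ln N}/u$.*

*Proof.* Let $\mu_0$ be a distribution of full support, let $\mu_u=e^{u(S-I)}\mu_0$, and denote derivatives in $u$ by dots. Consider $V=\sum\dot\mu^2/\mu$. This is the Fisher information about the time, whose monotonicity is known (see [ID20]). Since $\|\dot\mu\|_1^2\le V$, it suffices to bound $V$.

Put $f=\dot\mu_u/\mu_u$, and run the walk from $X_0\sim\mu_u$. Using $\dot\mu=(S-I)\mu$ and $\ddot\mu=(S-I)(f\mu)$, we get

$$V=\mathbb E[f(X_c)-f(X_0)],\qquad\dot V=\sum(2f\ddot\mu-f^2\dot\mu)=-\mathbb E\big[(f(X_c)-f(X_0))^2\big].$$

Let $\dot H$ be the derivative of $H(\mu_u)$. By concavity of entropy, $H(S\mu_u)-H(\mu_u)\le\dot H$. So Lemma 5.1 gives $V^2\le4c^2\dot H\cdot(-\dot V)$.

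If $V(u)>0$, then $V>0$ on $[0,u]$, and on this interval $1\le2c\sqrt{\dot H\cdot\frac{d}{du}(1/V)}$. Integrating and applying Cauchy–Schwarz, we obtain $u\le2c\sqrt{\ln N/V(u)}$. ∎

### 5.2 Proof of Theorem 3

**The upper bound.** For integers $y,u\ge0$ there is an identity

$$z^y=z^u+(y-u)z^u(z-1)+(z-1)^2F_y(z).$$

Here $F_{u+k}=z^u\sum_{i=0}^{k-2}(k-1-i)z^i$ and $F_{u-k}=z^{u-k}\sum_{i=0}^{k-1}(i+1)z^i$. In both cases the coefficients of $F_y$ are non-negative and sum to $(y-u)(y-u-1)/2$.

Substitute $S$ for $z$, and average over a Poisson variable $y$ of mean $u$. We get

$$S^u=e^{u(S-I)}-(S-I)^2F,$$

where $F$ commutes with $M$ and $\|F\|\le u/2$.

Let $\Delta(t)=\|M^t(S-I)\|$, which is twice the largest value of $|P_t-P_{t+c}|$ over initial distributions. By Lemma 5.2, for positive integers $r,u$ with $3r+cu\le t$,

$$\Delta(t)\le\|M^{3r}S^u(S-I)\|\le\frac{2c\sqrt{\ln N}}u+\frac u2\,\Delta(r)^3. \tag{9}$$

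Let $L=4\exp^{(c-1)}(8)$. By Theorem 2(a), $\Delta(r)^2\le L/r$ for $r\ge\ln N$. We prove by induction that $t\Delta(t)\le200cL\sqrt{\ln N}$ for all $t\ge\ln N$.

For $t\le50L\ln N$ this follows from $t\Delta(t)\le\sqrt{Lt}$. For larger $t$, take $r=\lfloor t/4\rfloor$ and $u=\lfloor t/(25L)\rfloor$. Then $r\ge t/5\ge\ln N$, $u\ge t/(50L)$ and $3r+cu\le t$. By (9),

$$t\Delta(t)\le100cL\sqrt{\ln N}+\frac{tuL}{2r^2}\cdot r\Delta(r)\le100cL\sqrt{\ln N}+\frac12\,r\Delta(r),$$

which completes the induction.

**The lower bound.** Let $q=\lfloor\log_cN\rfloor$ and $p=1/(4(t+c))$. Walk on $Z_c^q$ from $0$, with steps whose coordinates are independently $1$ with probability $p$ and $0$ otherwise.

Let $\pi_s$ be the probability that a given coordinate is $0$ at time $s$. For $s\le t+c$ we have $\pi_s\ge3/4$, so $\pi_s-\pi_{s+1}\ge p(2\pi_s-1)\ge p/2$. Thus $\pi_t-\pi_{t+c}=\Omega(1/t)$. Also $1-\pi_t\ge tp(1-p)^{t-1}=\Omega(1)$.

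The number of zero coordinates at time $s$ has distribution ${\rm Bin}(q,\pi_s)$. Let $\ell=\lceil q\pi_t\rceil$. For $\theta\in[\pi_{t+c},\pi_t]$ within $q^{-1/2}$ of $\pi_t$, Stirling's formula gives

$$\frac d{d\theta}\Pr[{\rm Bin}(q,\theta)\ge\ell]=q\Pr[{\rm Bin}(q-1,\theta)=\ell-1]=\Omega(\sqrt q).$$

Hence $|P_t-P_{t+c}|=\Omega(\min\{1,\sqrt q/t\})=\Omega(\sqrt{\ln N}/t)$. ∎

## 6 Abelian groups

In Lemma 3.2, each repetition of a step cost one exponential. In an Abelian group the repetitions can be assigned to independent parts of the sum, and their costs then only add up.

**Lemma 6.1.** *There is a constant $K$ with the following property. For every walk on an Abelian group $G$ of order at most $N$ and exponent dividing $c$, every marking, and every integer $1\le m\le te^{-K(h+1)}$, we have $\Pr[n<m]\le e^{-m}$.*

*Proof.* By conditioning we may assume that $X_0$ is fixed. We take $K$ large enough to force $t\ge8c$. Let $E$ be the event $n<m$, and suppose that $\Pr[E]>e^{-m}$.

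**Registers.** For $y\in G^c$, let $y\oplus_sg$ be the result of adding $g$ to coordinate $s\bmod c$ of $y$. Put $Y_0=0$ and $Y_{s+1}=Y_s\oplus_s\xi_s$. Then $X_s$ is $X_0$ plus the sum of the coordinates of $Y_s$, and we call a pair $(y,g)$ marked at time $s$ if the corresponding edge is marked.

The distribution $\nu_s$ of $Y_s$ is a product measure. Hence, for $y$ in its support,

$$\rho_s(y,g)=\ln\frac{\nu_s(y)}{\nu_{s+1}(y\oplus_sg)}$$

depends only on $g$ and on coordinate $s\bmod c$ of $y$.

**Conditioning on $E$.** Let $\psi_s\nu_s$ be the distribution of $Y_s$ given $E$, and let $\gamma_s$ be that of $(Y_s,\xi_s)$ given $E$. Define two more distributions on pairs by

$$\alpha_s(y,g)=\psi_s(y)\,\nu_s(y)P(g),\qquad\alpha'_s(y,g)=\psi_{s+1}(y\oplus_sg)\,\nu_s(y)P(g).$$

The conditioned path has relative entropy $\ln(1/\Pr[E])\le m$ with respect to the unconditioned one, which is Markov in both directions. Apply the chain rule forward in time and backward in time. By convexity of $D$ we get

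$$\sum_{s<t}D(\gamma_s\|\alpha_s)\le m,\qquad\sum_{s<t}D(\gamma_s\|\alpha'_s)\le m. \tag{10}$$

Since $\alpha\le2\gamma+2(\sqrt\alpha-\sqrt\gamma)^2$ pointwise, any sets $B_s$ of pairs satisfy

$$\sum_{s<t}\alpha_s(B_s)\le2\sum_{s<t}\gamma_s(B_s)+2m. \tag{11}$$

**Bad pairs.** Call $(y,g)$ *bad* at time $s$ if it is marked or if $\psi_{s+1}(y\oplus_sg)<\psi_s(y)/4$. By (11) and the definition of $E$, the marked pairs have total $\alpha$-mass at most $4m$.

Pairs of the second kind satisfy $\alpha_s\le4(\sqrt{\alpha_s}-\sqrt{\alpha_s'})^2$. By (10), the sum of $(\sqrt{\alpha_s}-\sqrt{\alpha'_s})^2$ over all times and pairs is at most $4m$. Altogether,

$$\sum_{s<t}\alpha_s(\text{bad})\le20m. \tag{12}$$

**Costly pairs.** Call $(y,g)$ *costly* at time $s$ if $\rho_s(y,g)>\Lambda$, where $\Lambda=8c(ch+3)$.

Along the path we have $\sum_{s<t}\rho_s=-\ln\nu_t(Y_t)$, so $\mathbb E\exp(\sum\rho_s)\le N^c$. By the analogue of (2) for $Y$, the expectation of $e^{-\rho_s}$ given $Y_{s+1},\xi_{s+1},\dots$ is at most $1$. So the negative parts satisfy $\mathbb E\exp(\sum\rho_s^-)\le2^t$.

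By Jensen's inequality, $\mathbb E[W\mid E]\le\ln\mathbb Ee^W+m$ for every random variable $W$. Applying this to both sums gives

$$\mathbb E\Big[\sum_{s<t}\rho_s^+\ \Big|\ E\Big]\le c\ln N+t\ln2+2m\le(ch+3)t.$$

Markov's inequality and (11) now give

$$\sum_{s<t}\alpha_s(\text{costly})\le\frac t{4c}+2m. \tag{13}$$

**Following a loop.** Fix $c\le s\le t-c$, draw $(y,g)$ from $\alpha_s$, and put $y_0=y$ and $y_{j+1}=y_j\oplus_{s+j}g$.

For $j<c$, the steps at times $s,\dots,s+j-1$ do not touch coordinate $(s+j)\bmod c$. So this coordinate of $y_j$ is distributed as the same coordinate of $Y_{s+j}$ given $E$, and it is independent of $g$. The probability that $(y_j,g)$ is costly at time $s+j$ is therefore exactly $\alpha_{s+j}(\text{costly})$.

The $c$ pairs $(y_j,g)$ correspond to a loop, so one of them is bad. If none is costly and $j$ is the first bad index, then

$$\alpha_{s+j}(y_j,g)\ge(4e^\Lambda)^{-j}\alpha_s(y,g).$$

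The map $(y,g)\mapsto(y_j,g)$ is injective, so

$$1\le\sum_{j<c}\Big(\alpha_{s+j}(\text{costly})+(4e^\Lambda)^c\,\alpha_{s+j}(\text{bad})\Big).$$

Sum over $s$, and use (12), (13) and $t\ge8c$. This gives $t/2\le22cm(4e^\Lambda)^c$, which contradicts $m\le te^{-K(h+1)}$ if $K$ is large. ∎

*Proof of Theorem 4.* For the upper bound, let $m=\lfloor te^{-K(h+1)}\rfloor$. If $m=0$ there is nothing to prove. Otherwise Lemmas 3.1 and 6.1 give

$$|P_t-P_{t+c}|^2\le\frac{3c^2}m\le\frac{6c^2e^{K(h+1)}}t,$$

and we enlarge $K$.

For the lower bound, let $p$ be a prime dividing $c$, let $A=\lfloor e^{h/5}/c\rfloor$, and suppose that $t\ge t_0$. Walk on $Z_p^{tA}$ from $0$ by adding uniformly random unit vectors. Lemma 4.1 applies with $\beta=A$, where $W_s$ is the number of non-zero coordinates. Together with (1), it shows that for $h\ge K$,

$$|P_t-P_{t+c}|^2\ge\min\left\{\frac14,\ \frac A{400^2\,t}\right\}\ge\min\left\{\frac14,\ \frac{e^{h/6}}t\right\}.$$

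It remains to shrink the group. There are fewer than $(pA)^{4t}$ non-zero vectors with at most $4t$ non-zero coordinates. Let $q$ be least with $p^q\ge(pA)^{4t}$. By a union bound, some linear map to $Z_p^q$ has none of these vectors in its kernel.

This map is injective on the states reachable by time $2t$, so the image of the walk has the same distance. The image lies in a group of order $p^q\le(cA)^{5t}\le N$. Times $t<t_0$ are handled by monotonicity, as in the proof of Theorem 2(b). ∎

## 7 Open problems and remarks

**Groups acting on themselves.** Fix $c\ge3$. Can a $c$-walk on a non-Abelian group of order $N$ keep time for longer than $O(\ln N/\ln\ln N)$ steps? The tree clock does not decide this, since we bound only the size of the set on which its group acts.

**Bounded exponent.** Each step of the tree clock has order dividing $c$, but products of steps need not. It would be interesting to know whether the threshold of Theorem 1 changes when the whole acting group must have exponent $c$.

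**The Abelian constant.** Theorem 4 locates the Abelian threshold up to a factor depending on $c$. We do not know whether this threshold is sharp for $c\ge3$, or how its leading constant would grow with $c$.

## References

[BBM12] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21(2):311–358, 2012.

[BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

[BGMW13] H. Buhrman, D. García-Soriano, A. Matsliah, and R. de Wolf. The non-adaptive query complexity of testing $k$-parities. *Chicago Journal of Theoretical Computer Science*, 2013. arXiv:1209.3849.

[BK12] E. Blais and D. Kane. Tight bounds for testing $k$-linearity. In *Proc. 16th RANDOM*, pages 435–446, 2012.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

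[CE70] E. G. Coffman and J. Eve. File structures using hashing functions. *Communications of the ACM*, 13(7), 1970.

[FKR+04] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4):753–787, 2004.

[ID20] S. Ito and A. Dechant. Stochastic time evolution, information geometry, and the Cramér–Rao bound. *Physical Review X*, 10:021056, 2020.

[KV83] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11(3):457–490, 1983.

[LP95] V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society*, 123(4):1097–1104, 1995.

[Mat06] P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Annals of Probability*, 34(3):987–1011, 2006.

[Sağ18] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. 59th FOCS*, 2018. arXiv:1808.06717.

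[ST13] M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In *Proc. 54th FOCS*, 2013.
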